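\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PR}{\mathbb P}
\newcommand{\EX}{\mathbb E}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\BB}{\mathcal B}
\newcommand{\EE}{\mathcal E}
\newcommand{\PP}{\mathscr P}
\newcommand{\Ind}[1]{\mathbb I(#1)}
\DeclareMathOperator{\vol}{vol}

\title{Dimension Reduction in Contextual Online Learning\\ without Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual bandits with a $d_x$-dimensional covariate, a $d_y$-dimensional decision, and a Lipschitz reward function that involves only $d_x^*$ coordinates of the covariate. Neither these coordinates nor their number is known. Li, Chen and Hong obtained the regret $\tilde O(T^{(d_x^*+d_y+1)/(d_x^*+d_y+2)})$ by selecting variables first. Their theorem needs partial derivatives bounded away from zero, second-order smoothness, i.i.d.\ covariates with a regular density, and a horizon exponential in $d_x$. We remove all four requirements. Our algorithm, \emph{Forecast-and-Audit}, attains this rate simultaneously for all values of $d_x^*$, on every fixed sequence of covariates, and its regret depends on $d_x$ only through a power of $\log d_x$. Adapting to unknown sparsity therefore costs at most logarithmic factors. The algorithm also adapts to a linear subspace of unknown dimension. In contrast, we prove that such adaptation is impossible if the covariates may react to past decisions.
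\end{abstract}

\section{Introduction}\label{sec:intro}

In a nonparametric contextual bandit, a decision maker repeatedly sees a covariate $x\in[0,1]^{d_x}$, picks a decision $y\in[0,1]^{d_y}$, and collects a noisy reward with unknown mean $f(x,y)$. A retailer who quotes prices to customers with recorded features is a standard example. For Lipschitz $f$, the best possible regret over $T$ periods has order $T^{(d_x+d_y+1)/(d_x+d_y+2)}$, up to lower-order factors \citep{lu,slivkins}. This is nearly linear once many features are recorded. If only $d_x^*$ features matter, one would like to replace $d_x$ by $d_x^*$ without being told anything about them.

\citet{lch} achieved this with BV-LASSO, which identifies the relevant variables in an initial phase and then runs a bandit algorithm on them. Identification requires a signal. Their main theorem assumes that every relevant partial derivative is bounded away from zero at all covariates and decisions, and a second version assumes this on a cube of covariates. They also assume that $f$ is twice differentiable in $x$ and that the covariates are i.i.d.\ with a Lipschitz density bounded above and below. Finally, the horizon must exceed a threshold $b^{-3(d_x+2)}$, where $b$ tends to zero with the derivative bound.

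A variable whose effect is too weak to be detected early can still dominate the regret. Moreover, general methods for adapting to the size of a bandit model lose a polynomial factor, and sometimes must do so \citep{mz}. It is thus unclear whether sparsity alone suffices. We show that it does. Our contributions are as follows.

\begin{itemize}
\item \emph{Optimal regret from sparsity alone.} For every sparse Lipschitz reward function and every fixed covariate sequence, one policy has regret at most
\[
C\,(d_x^*+1)\,\big(\log T\cdot\log(2d_x)\big)^{\frac4{d_x^*+d_y+2}}\;T^{\frac{d_x^*+d_y+1}{d_x^*+d_y+2}},
\]
where $C$ is an absolute constant (Theorem~\ref{thm:main}). The policy needs no bound on $d_x^*$, and $d_x$ may be much larger than $T$.

\item \emph{Harmonic exploration and auditing.} We draw decisions at random and explore the $k$-th one at a rate proportional to $1/k$. A second random list of decisions is used to test whether the current guess of $d_x^*$ is causing regret. The test needs far fewer observations than learning a larger model, so it fits within the regret budget of the smaller one.

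\item \emph{An extension and a limit.} We obtain the optimal exponent when $f$ depends on an unknown linear image of $x$ of unknown dimension (Theorem~\ref{thm:subspace}), a direction proposed by \citet{lch}. We also prove that no policy is rate-optimal for all $d_x^*$ when covariates can depend on earlier decisions (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Literature}\label{sec:literature}

Three lines of research bear on this paper. The first two supply the benchmarks, and the third supplies tools.

\subsection{Dimension Reduction in Nonparametric Bandits}

The closest work is \citet{lch}, discussed above. Without a signal condition, \citet{tekin} and \citet{turgay} assume a known upper bound $\bar d$ on the number of relevant variables. The latter obtain regret $\tilde O(T^{1-1/(2\bar d+d_y+2)})$. Their models allow the relevant set to change with the decision, which ours does not.

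If $d_x^*$ is known, the optimal rate follows for bounded rewards by running EXP4 \citep{exp4} over all discretized policies that read $d_x^*$ coordinates. This is routine, and we do not claim it as new. The tuning depends on $d_x^*$, however, and tuning for an upper bound gives the exponent of that upper bound. The difficulty addressed here is that $d_x^*$ is unknown.

Other papers impose more structure on the reward. These include sparse additive models \citep{wang}, sparse combinations of given features \citep{flynn}, and index models \citep{macai,dey,multi}. For instance, \citet{macai} estimate the index under monotonicity and design conditions, and they also exploit smoothness and margin conditions that we do not consider. Our policy estimates neither a support nor a subspace. We are not aware of an earlier policy that attains the optimal exponent for all $d_x^*$ on the full sparse Lipschitz class, even for fixed $d_x$ and i.i.d.\ covariates.

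\subsection{Model Selection in Contextual Bandits}

Corralling \citep{corral} and regret balancing \citep{balance} combine base algorithms, with a worst-case loss that is polynomial when the base rates differ polynomially. \citet{mz} show that a loss is unavoidable for general policy classes. \citet{kpa} avoid it with finitely many arms by assuming that larger classes bring diminishing improvements. Adaptation to unknown smoothness is also impossible in several nonparametric settings \citep{hadiji,gur}.

Our outer loop follows \citet{fkl}, who treat linear models. They start with a small model and enlarge it when a test rejects, and they use the fact that testing is cheaper than estimation. Their regret has order $T^{2/3}$, against $T^{1/2}$ for a known model. In our setting we keep the exponent of the known model. Our shortfall test is a check of a presumed regret bound, as in \citet{balance}.

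\subsection{Online Forecasting and Nonparametric Testing}

We explore by inverse gap weighting \citep{abe,squarecb}. Our forecaster combines specialist experts \citep{specialists} with the root-finding step of defensive forecasting \citep{vovk}. It ignores small disagreements, an idea used for misspecified regression by \citet{amortila}. Random sets of arms of several sizes appear in \citet{hadiji}, and randomized exploration at several intensities appears in \citet{ago}. The harmonic rates also resemble Levin's work investment strategy \citep[see][]{goldreich}. That a departure spread over $N$ bins can be detected at squared norm of order $\sqrt N$ is classical \citep{ingster}. Our version must handle unknown noise variances, bins that are mostly unobserved, and approximation error under both hypotheses.

\section{Problem Formulation}\label{sec:problem}

Let $\XX=[0,1]^{d_x}$ and $\YY=[0,1]^{d_y}$, where $d_x,d_y\ge1$, and let $T\ge3$. The covariates $x_1,\dots,x_T\in\XX$ are arbitrary but fixed in advance. Random covariates that are independent of the other sources of randomness, such as i.i.d.\ draws from any distribution, are covered by conditioning. In period $t$ the decision maker sees $x_t$, chooses $Y_t\in\YY$, and observes $Z_t=f(x_t,Y_t)+\epsilon_t$.

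\begin{assumption}[Sub-Gaussian Noise]\label{ass:noise}
We have $\epsilon_t=\varepsilon_t(Y_t,\omega_t)$ for measurable functions $\varepsilon_t$ and independent random elements $\omega_t$, and $\EX\exp(\lambda\varepsilon_t(y,\omega_t))\le\exp(\lambda^2/2)$ for all $t$, $y\in\YY$ and $\lambda\in\mathbb R$.
\end{assumption}

The law of the noise may thus depend on the period, the covariate and the decision. Bernoulli rewards are included.

\textbf{Policy.} A policy $\pi$ chooses $Y_t$ from $x_t$, the past observations, and its own random numbers, which are independent of $(\omega_t)$.

\textbf{Regret.} With $f^*(x)=\max_y f(x,y)$, the regret is $R_\pi(T)=\EX\sum_{t=1}^T[f^*(x_t)-f(x_t,Y_t)]$.

\begin{assumption}[Lipschitz Reward]\label{ass:lip}
The function $f$ takes values in $[0,1]$, and $|f(x,y)-f(x',y')|\le\|x-x'\|_\infty+\|y-y'\|_\infty$.
\end{assumption}

Any known bounds on the noise level, the range and the Lipschitz constant reduce to this normalization by an affine change of the rewards.

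\subsection{The Sparsity Structure}

\begin{assumption}[Sparsity]\label{ass:sparse}
For some $J\subset\{1,\dots,d_x\}$ with $|J|=d_x^*$, the value $f(x,y)$ depends on $x$ only through $(x_i)_{i\in J}$.
\end{assumption}

We put no lower bound on the effect of a variable in $J$. For example, $f(x,y)=\frac12+(x_1-\frac12)(y-\frac12)$ is allowed, although it violates both relevance conditions of \citet{lch} at $y=\frac12$. Since coordinates of the covariates may coincide, $J$ need not even be identifiable.

\subsection{Online Learning by Levels}\label{sec:levels}

A \emph{level} $s=0,1,\dots$ is a guess of $d_x^*$. Given a parameter $\Lambda$, define
\[
h_s=3(\Lambda^4/T)^{1/(s+d_y+2)},\qquad N_s=(3/h_s)^s .
\]
The target regret at level $s$ is of order $Th_s$, which is trivial if $h_s>1$. We have $h_s\le1$ exactly when $3^{s+d_y+2}\le T/\Lambda^4$. Let $S$ be the largest such $s$, with $S=-1$ if there is none. Then $S+1\le\log T$. For $0\le s\le S$,
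\begin{equation}\label{eq:scale}
N_sh_s^{-d_y-2}=3^{-d_y-2}\,T/\Lambda^4\le T/(27\Lambda^4).
\end{equation}

For each $s\le S$ we take a finite nonempty \emph{dictionary} $\PP_s$ of partitions of $\XX$, each with at most $N_s$ bins. We require
\begin{equation}\label{eq:Lambda}
\Lambda\ge20+6\log T+\log P,\qquad\text{where } P=\textstyle\sum_{s\le S}|\PP_s|.
\end{equation}
In particular $1/T\le h_0\le\dots\le h_S\le1$ and $1\le N_s\le T$. Since the left side of \eqref{eq:scale} does not depend on $s$, we also have
\begin{equation}\label{eq:key}
\rho N_\ell\ \ge\ \rho^2N_\ell\ \ge\ N_s\ \ge\ 1\qquad\text{for } s\le\ell\le S\text{ and }\rho=h_s/h_\ell .
\end{equation}

We call level $s$ \emph{valid} if some $\BB\in\PP_s$ satisfies
\begin{equation}\label{eq:valid}
|f(x,y)-f(x',y)|\le h_s\quad\text{for all $y\in\YY$ and all $x,x'$ in a common bin of $\BB$}.
\end{equation}

\textbf{The Sparse Dictionary.} For each set of $\min\{s,d_x\}$ coordinates, cut each of these coordinates into $\lceil1/h_s\rceil$ equal intervals and leave the others uncut. Let $\PP_s$ consist of the resulting partitions. Then $P\le Td_x^{\log T}$, so \eqref{eq:Lambda} holds with
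\begin{equation}\label{eq:Lsparse}
\Lambda=20+(7+\log d_x)\log T .
\end{equation}
Under Assumptions~\ref{ass:lip} and~\ref{ass:sparse}, level $d_x^*$ is valid whenever $d_x^*\le S$.

\textbf{Stages.} The policy runs stages $s=0,1,\dots$ in turn. Stage $s$ behaves as if level $s$ were valid, and it ends when a test raises an alarm. We need two properties. A stage with a valid level should raise no alarm. If a level $\ell\ge s$ is valid, then stage $s$ should lose only $O(Th_\ell)$ before its alarm. An invalid level that causes little regret need never be rejected.

\section{Adaptation to Unknown Sparsity}\label{sec:algorithm}

We now describe stage $s$ and write $h=h_s$ and $N=N_s$. We condition on everything before the stage, number its periods from $1$, and imagine that it continues to the end of the horizon regardless of alarms. The actual stage is an initial segment of this run. All propositions below hold under Assumptions~\ref{ass:noise} and~\ref{ass:lip}, for any dictionaries satisfying \eqref{eq:Lambda}. We write $z_+=\max\{z,0\}$ and $\phi_a(z)=\operatorname{sign}(z)(|z|-a)_+$.

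\subsection{Binning and Localized Forecasting}

A \emph{forecaster} predicts $f(x_t,y)$ for one fixed decision $y$. It holds a weight $\zeta(B,v)$, initially $1$, for each bin $B$ of each partition in $\PP_s$ and each $v\in\{0,h,2h,\dots\}\cap[0,1]$. Its forecast $u_t$ is the smallest $u\in[0,1]$ solving
\begin{equation}\label{eq:root}
\sum_{(B,v):\,x_t\in B}\zeta(B,v)\,\phi_h(v-u)=0 .
\end{equation}
A solution exists because the sum is continuous in $u$, nonnegative at $0$ and nonpositive at $1$. In a period in which $y$ is played, we may \emph{update} the forecaster. This multiplies each weight with $x_t\in B$ by
\begin{equation}\label{eq:update}
\exp\big(b(Z_t-u_t)/4-3b^2/32\big),\qquad b=\phi_h(v-u_t).
\end{equation}

\begin{proposition}[Forecast Error in a Bin]\label{prop:forecast}
Let $\BB\in\PP_s$ satisfy \eqref{eq:valid}. Suppose that, given the past, the forecaster is updated in period $t$ with probability $p_t$, independently of $\omega_t$. With probability at least $1-(N+1)e^{-\Lambda}$,
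\begin{equation}\label{eq:forecast}
\sum_{t:\,x_t\in B}p_t\big(|f(x_t,y)-u_t|-2h\big)_+^2\le27\Lambda\qquad\text{for every }B\in\BB .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:forecast}. The bound holds in each bin separately, and the approximation error does not accumulate over time. We use both features.

\subsection{Harmonic Exploration}\label{sec:explore}

Let $K=\lceil9\Lambda h^{-d_y}\rceil$, so that $K\le10\Lambda h^{-d_y}\le T$. At the start of the stage, draw \emph{candidates} $y_1,\dots,y_K$ and \emph{probes} $y'_1,\dots,y'_K$ independently and uniformly from $\YY$. Each gets a new forecaster. Denote the forecasts by $u_{t,k}$ and $u'_{t,k}$, and set
\[
V_t=\max_{k\le K}u_{t,k},\qquad q_{t,k}=\frac h{h+V_t-u_{t,k}},\qquad q'_{t,k}=\frac h{h+|V_t-u'_{t,k}|}.
\]
The first candidate attaining $V_t$ is called \emph{greedy}. Put $w_k=1/(k\Lambda)$ for $1\le k\le K$ and $w_0=1-3\sum_{k=1}^Kw_k$. Since $\sum_{k\le K}1/k\le1+\log T\le\Lambda/6$, we have $w_0\ge1/2$.

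In period $t$, draw independently a uniform number $U_t\in[0,1]$ and a label $L_t$. The label equals $\mathsf G$ with probability $w_0$, and it equals each of $\mathsf C_k,\mathsf P_k,\mathsf A_k$ with probability $w_k$. Then act as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Case & Decision $Y_t$ & Forecaster updated\\
\hline
$L_t=\mathsf G$ & greedy candidate & that of the greedy candidate\\
$L_t=\mathsf C_k$ and $U_t\le q_{t,k}$ & $y_k$ & that of $y_k$\\
$L_t=\mathsf P_k$ and $U_t\le q'_{t,k}$ & $y'_k$ & that of $y'_k$\\
$L_t=\mathsf A_k$ and $U_t\le q'_{t,k}$ & $y'_k$ & none\\
otherwise & greedy candidate & none\\
\hline
\end{tabular}
\end{center}
The labels $\mathsf A_k$ are the \emph{audit labels}. The update probabilities of candidate $k$ and probe $k$ are
\[
p_{t,k}=w_kq_{t,k}+w_0\Ind{y_k\text{ is greedy}},\qquad p'_{t,k}=w_kq'_{t,k}.
\]

The number $V_t$ is the reward that the stage claims to be achievable. We measure how much a decision $y$ beats these claims by
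\[
G_a(y,n)=\sum_{t\le n}\big(f(x_t,y)-V_t-a\big)_+ .
\]

\begin{proposition}[Average Advantage of a Decision]\label{prop:average}
Let $\BB\in\PP_s$ satisfy \eqref{eq:valid}. With probability at least $1-6T^2e^{-\Lambda}$, all $2K$ forecasters satisfy \eqref{eq:forecast}, and for all $n$,
\begin{equation}\label{eq:average}
\int_\YY G_{6h}(y,n)\,dy\le27N\Lambda^4/h .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:average}. Equal exploration rates would give a bound larger by a factor of about $K$. The harmonic rates avoid this. If a $1/k$ fraction of all decisions beats $V_t$ in a bin, then one of roughly the first $k$ candidates does too, and that candidate is explored at rate about $1/k$.

\subsection{Auditing}\label{sec:tests}

After each period $n$ of the stage we run three tests.

\textbf{Shortfall Test.} This test checks that the claimed rewards are collected. It raises an alarm if
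\[
\sum_{t\le n}(V_t-Z_t)>5nh+109KN\Lambda/h .
\]

\textbf{Probe Test.} This test checks \eqref{eq:average} through the forecasts of the probes. Let
\[
\hat G_k(n)=\sum_{t\le n}(u'_{t,k}-V_t)\,\Ind{u'_{t,k}-V_t>16h}.
\]
An alarm is raised if $\hat G_k(n)>324kN\Lambda^3/h$ for more than $3\Lambda$ indices $k$.

\textbf{Fit Test.} This test checks those forecasts themselves. It is run for every $k\le K$, every $\ell\in\{s,\dots,S\}$ and every $\BB\in\PP_\ell$. Put
\[
\delta=h_\ell,\qquad\rho=h/\delta,\qquad\kappa=\Lambda^2\rho N_\ell .
\]
In the rest of this subsection, $t$ ranges over the periods $t\le n$ with $L_t=\mathsf A_k$. For these periods let
\[
u_t=u'_{t,k},\qquad q_t=\frac h{\delta+|V_t-u_t|}\le\rho,\qquad W_t=\Ind{U_t\le q_t}(Z_t-u_t).
\]
Since $q_t\le q'_{t,k}$, the probe $y'_k$ is played whenever $U_t\le q_t$. Write $t\in B$ if $x_t\in B$, and ignore bins that contain no such period. Define
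\[
m_B=\sum_{t\in B}q_t,\quad W_B=\sum_{t\in B}W_t,\quad\bar u_B=\frac1{m_B}\sum_{t\in B}q_tu_t,\quad c_t=\phi_{7\delta}(\bar u_B-u_t)\ \text{ for }t\in B .
\]
A bin is \emph{heavy} if $m_B\ge25\Lambda/\delta^2$ and \emph{light} otherwise. The statistics are
\begin{align*}
D_1&=\sum_{B\text{ heavy}}m_B\big(|W_B|/m_B-3\delta\big)_+^2,\qquad
D_2=\sum_{B\text{ light}}\frac{W_B^2-\sum_{t\in B}W_t^2}{m_B+\Lambda\rho},\\
D_3&=\sum_t\big(c_tW_t-2hq_t|c_t|-q_tc_t^2/2\big).
\end{align*}
An alarm is raised if $\max\{D_1,D_2,D_3\}>52\kappa$.

The statistics $D_1$ and $D_2$ detect forecasts whose bin averages are wrong. The statistic $D_3$ detects forecasts that vary inside a bin on which $f$ is nearly constant. Together they control the unobserved error
\[
\EE(a)=\sum_tq_t\big(|f(x_t,y'_k)-u_t|-a\big)_+^2 .
\]

\begin{proposition}[Size and Power of the Fit Test]\label{prop:fit}
Fix $n$, $k$, $\ell$ and $\BB\in\PP_\ell$. With probability at least $1-9N_\ell e^{-\Lambda}$, both of the following implications hold.
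\begin{enumerate}
\item If $\EE(2h)\le3\kappa$, then $\max_iD_i\le52\kappa$.
\item If $\BB$ satisfies \eqref{eq:valid} at level $\ell$ and $\max_iD_i\le52\kappa$, then $\EE(12\delta)\le4664\kappa$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:fit}.

\begin{remark}[Why the Budget Suffices]
Ignore logarithms. Stage $s$ can afford only a fraction $\rho$ of the exploration of stage $\ell$. A forecast error that costs regret $Th_\ell$ then leaves a trace of size $\rho N_\ell$ in $\EE$. This is too small to estimate $N_\ell$ bin means, which would require a trace of size $N_\ell$. Detection requires only about $N_s+\sqrt{N_\ell}$, and \eqref{eq:key} says that $\rho N_\ell\ge\max\{N_s,\sqrt{N_\ell}\}$.
\end{remark}

\subsection{Forecast-and-Audit and the Regret Analysis}

Algorithm~\ref{alg:main} puts the components together.

\begin{algorithm}[ht]
\caption{Forecast-and-Audit}\label{alg:main}
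\begin{algorithmic}[1]
\STATE \textbf{Input:} $T$, $d_y$, $\Lambda$, and dictionaries $\PP_0,\dots,\PP_S$. Stop as soon as $T$ periods have elapsed.
\FOR{$s=0,1,\dots,S$}
\STATE Discard all data, draw new candidates and probes, and initialize their forecasters.
\REPEAT
\STATE Observe the covariate and compute the forecasts from \eqref{eq:root}.
\STATE Draw $L_t$ and $U_t$, then decide and update as in Section~\ref{sec:explore}.
\UNTIL{a test of Section~\ref{sec:tests} raises an alarm}
\ENDFOR
\STATE Play an arbitrary decision in any remaining periods.
\end{algorithmic}
\end{algorithm}

The next two propositions are the properties requested in Section~\ref{sec:levels}. They are proved in Section~\ref{sec:analysis}.

\begin{proposition}[No False Alarm]\label{prop:null}
If level $s$ is valid, then with probability at least $1-T^{-3}$ stage $s$ raises no alarm.
\end{proposition}

\begin{proposition}[Regret before an Alarm]\label{prop:alt}
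If level $\ell$ is valid and $s\le\ell\le S$, then with probability at least $1-T^{-3}$ the sum of $f^*(x_t)-f(x_t,Y_t)$ over the actual stage $s$ is at most $4000Th_\ell$.
\end{proposition}

\begin{theorem}[Regret of Forecast-and-Audit]\label{thm:main}
Run Algorithm~\ref{alg:main} with the sparse dictionary and $\Lambda=20+(7+\log d_x)\log T$. There is an absolute constant $C$ such that, under Assumptions~\ref{ass:noise}--\ref{ass:sparse}, for all $T\ge3$, all $0\le d_x^*\le d_x$ and every fixed covariate sequence,
\[
R_\pi(T)\le C\,(d_x^*+1)\,\Lambda^{4/(d_x^*+d_y+2)}\;T^{1-1/(d_x^*+d_y+2)} .
\]
\end{theorem}

\begin{proof}
Consider any dictionaries satisfying \eqref{eq:Lambda} and any valid level $\ell\le S$. Apply Proposition~\ref{prop:alt} to those of the stages $0,\dots,\ell$ that are reached, and apply Proposition~\ref{prop:null} to stage $\ell$. Outside an event of probability $(\ell+2)T^{-3}\le1/T$, no later stage starts and each stage loses at most $4000Th_\ell$. The loss never exceeds $T$, and $Th_\ell\ge1$. Hence
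\begin{equation}\label{eq:general}
R_\pi(T)\le4001(\ell+1)Th_\ell .
\end{equation}
This inequality also holds for every $\ell>S$, because then $h_\ell>1$. Take $\ell=d_x^*$.
\end{proof}

\begin{remark}[Comparison and Optimality]
For fixed dimensions and $d_x^*\ge1$, the power of $\log T$ in Theorem~\ref{thm:main} is at most one. The bound is then at least as strong as the bound $O(T^{1-1/(d_x^*+d_y+2)}\log T)$ of \citet{lch}. The exponent of $T$ cannot be lowered on the Lipschitz class even if $J$ is revealed \citep{lu,slivkins}. For fixed $d_x^*$ and $d_y$, we retain this exponent whenever $\log d_x=T^{o(1)}$. Restarting on blocks of doubling length removes the need to know $T$ and changes only $C$.
\end{remark}

\section{Theoretical Analysis}\label{sec:analysis}

This section proves Propositions~\ref{prop:null} and~\ref{prop:alt}. Let $\mathcal F_t$ be generated by the candidates, the probes, and $(L_j,U_j,\omega_j)_{j\le t}$. The forecasts for period $t$ are $\mathcal F_{t-1}$-measurable. The update rules give two further facts.

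\begin{itemize}
\item[(I1)] The sequence $(V_t)$ is a function of the candidates and of $(L_t,U_t,\omega_t)_t$. Given this sequence, the probes are therefore still independent and uniform.
\item[(I2)] Let $\mathcal G$ be generated by the candidates, the probes, all labels, and the pairs $(U_t,\omega_t)$ of the periods without an audit label. All forecasts are $\mathcal G$-measurable. Given $\mathcal G$, the remaining variables $U_t$ and $\omega_t$ are independent and have their original laws.
\end{itemize}

We also use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$.

\begin{lemma}[Multiplicative Concentration]\label{lem:chernoff}
Let $X_j\in[0,1]$ be adapted to a filtration, with conditional means $\mu_j$ given the past. Each of the statements
\[
\text{(a) }\sum_{j\le n}X_j\le2\sum_{j\le n}\mu_j+\Lambda\ \text{ for all }n,\qquad
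\text{(b) }\sum_{j\le n}\mu_j\le2\sum_{j\le n}X_j+2\Lambda\ \text{ for all }n
\]
holds with probability at least $1-e^{-\Lambda}$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Hence $\exp\sum_{j\le n}(X_j-2\mu_j)$ and $\exp\sum_{j\le n}(\mu_j/2-X_j)$ are supermartingales. Apply Ville's inequality.
\end{proof}

Finally, for $a\le1$, the points of $\YY$ within sup-distance $a$ of a given point of $\YY$ have volume at least $a^{d_y}$. For measurable $F:\YY\to[0,\infty)$ and $\theta>0$, pointwise comparison gives
\begin{equation}\label{eq:layers}
\sum_{k\le K}\vol\{F>k\theta\}\le\frac1\theta\int F,\qquad\text{and}\qquad
\frac1\theta\int F\le1+\sum_{k\le K}\vol\{F>k\theta\}\ \text{ if }F\le K\theta .
\end{equation}

\subsection{Analysis of a Valid Level}

\begin{proof}[Proof of Proposition~\ref{prop:null}]
Work on the event of Proposition~\ref{prop:average}. Let $e_{t,k}=(|f(x_t,y_k)-u_{t,k}|-2h)_+$, and define $e'_{t,k}$ in the same way for the probes. Summing \eqref{eq:forecast} over the bins gives, for each $k$,
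\begin{equation}\label{eq:total}
\sum_tp_{t,k}e_{t,k}^2\le27N\Lambda,\qquad\sum_tw_kq'_{t,k}(e'_{t,k})^2\le27N\Lambda .
\end{equation}

\textbf{Shortfall Test.} A candidate or probe $y$ with forecast $u$ and excess error $e$ satisfies
\[
V_t-f(x_t,y)\le|V_t-u|+2h+e\le|V_t-u|+3h+e^2/h .
\]
The term $|V_t-u|$ vanishes for the greedy candidate. By the definitions of $q_{t,k}$ and $q'_{t,k}$, its conditional mean for the played decision is at most $3h\sum_{k\ge1}w_k\le h$. Because $w_0\ge1/2$, candidate $k$ is played with probability at most $2p_{t,k}$. Probe $k$ is played with probability $2p'_{t,k}$. So \eqref{eq:total} yields
\[
\sum_{t\le n}\EX[V_t-Z_t\mid\mathcal F_{t-1}]\le4nh+\frac2h\cdot2K\cdot27N\Lambda=4nh+108KN\Lambda/h .
\]
By Hoeffding's lemma and Assumption~\ref{ass:noise}, the difference $\EX[Z_t\mid\mathcal F_{t-1}]-Z_t$ has conditional moment generating function at most $e^{\lambda^2}$. Ville's inequality with $\lambda=h$ bounds all partial sums of these differences by $nh+\Lambda/h$, except with probability $e^{-\Lambda}$. Thus this test raises no alarm.

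\textbf{Probe Test.} Suppose $z=u'_{t,k}-V_t>16h$, and put $g=(f(x_t,y'_k)-V_t-6h)_+$ and $e=e'_{t,k}$. Then
\[
\frac z2\le z-8h\le g+e\le g+\frac{z+h}8+\frac{2e^2}{z+h}\le g+\frac z4+\frac{2q'_{t,k}e^2}h .
\]
So $z\le4g+8q'_{t,k}e^2/h$. Summing and using \eqref{eq:total}, we get
\[
\hat G_k(n)\le4G_{6h}(y'_k,n)+216kN\Lambda^2/h .
\]
Let $F$ be $G_{6h}(\cdot,n)$ at the last period of the run, and let $\theta_0=27N\Lambda^3/h$. Any index that is ever counted by the test satisfies $F(y'_k)>k\theta_0$. By (I1), Lemma~\ref{lem:chernoff}(a) applies to these indicators conditionally on $(V_t)$. Except with probability $e^{-\Lambda}$, the number of such indices is at most $2\sum_k\vol\{F>k\theta_0\}+\Lambda$. This is at most $3\Lambda$ by \eqref{eq:average} and \eqref{eq:layers}.

\textbf{Fit Test.} By Lemma~\ref{lem:chernoff}(a) and \eqref{eq:total}, except with probability $Ke^{-\Lambda}$,
\[
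\sum_t\Ind{L_t=\mathsf A_k}\,q'_{t,k}(e'_{t,k})^2\le55N\Lambda\qquad\text{for all }k .
\]
In every instance of the test, $q_t\le q'_{t,k}$. Hence $\EE(2h)\le55N\Lambda\le3\kappa$, by \eqref{eq:key} and $\Lambda\ge20$. There are at most $T^2P$ instances. By Proposition~\ref{prop:fit}, none raises an alarm, except with probability $9T^3Pe^{-\Lambda}$.

The total failure probability is at most $(6T^2+2+T+9T^3P)e^{-\Lambda}$, which is at most $T^{-3}$ by \eqref{eq:Lambda}.
\end{proof}

\subsection{Analysis of a Stage before Its Alarm}

\begin{proof}[Proof of Proposition~\ref{prop:alt}]
Level $s$ need not be valid here. Let $\BB\in\PP_\ell$ satisfy \eqref{eq:valid} at level $\ell$, and take $\delta,\rho,\kappa$ from the fit test for this level. Define
\[
\theta=11000\Lambda^3N_\ell/\delta,\qquad\tilde q_{t,k}=\frac h{\delta+|V_t-u'_{t,k}|},\qquad\tilde e_{t,k}=\big(|f(x_t,y'_k)-u'_{t,k}|-12\delta\big)_+ .
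\]
Except with probability $(9T^3+2T+1)e^{-\Lambda}\le T^{-3}$, the conclusion of Proposition~\ref{prop:fit} holds for $\BB$ and all $n,k$, and also, for all $n,k$,
\begin{gather}
w_k\sum_{t\le n}\tilde q_{t,k}\tilde e_{t,k}^2\le2\sum_{t\le n}\Ind{L_t=\mathsf A_k}\,\tilde q_{t,k}\tilde e_{t,k}^2+2\Lambda,\label{eq:transfer}\\
\sum_{j\le K}\vol\{G_{45\delta}(\cdot,n)>j\theta\}\le2\,\#\{j:G_{45\delta}(y'_j,n)>j\theta\}+2\Lambda,\label{eq:count}\\
\sum_{t\le n}\epsilon_t\le n\delta+\Lambda/\delta .\label{eq:noise}
\end{gather}
Here \eqref{eq:transfer} is Lemma~\ref{lem:chernoff}(b) for each $k$. Inequality \eqref{eq:count} is the same lemma for each $n$, applied conditionally on $(V_t)$ using (I1). Inequality \eqref{eq:noise} follows from Ville's inequality with $\lambda=\delta$. Work on this event, and let $n$ be any period after which no test raises an alarm.

\textbf{Step 1: Few probes have a large advantage.} The sum on the right of \eqref{eq:transfer} is $\EE(12\delta)$, which is at most $4664\kappa$ by Proposition~\ref{prop:fit}. Therefore
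\begin{equation}\label{eq:errbound}
\frac1h\sum_{t\le n}\tilde q_{t,k}\tilde e_{t,k}^2\le\frac{10^4\kappa}{hw_k}=10^4k\Lambda^3N_\ell/\delta .
\end{equation}
With $z=u'_{t,k}-V_t$ and $\gamma=\delta+|z|$, we have
\[
f(x_t,y'_k)-V_t-13\delta\le(\tilde e_{t,k}-\gamma)+2z_+\le\tilde e_{t,k}^2/\gamma+32\delta+2z\Ind{z>16h}.
\]
Since $1/\gamma=\tilde q_{t,k}/h$, it follows that $G_{45\delta}(y'_k,n)$ is at most $2\hat G_k(n)$ plus the left side of \eqref{eq:errbound}. By \eqref{eq:key}, $N/h\le N_\ell/\delta$. The probe test is silent, so $2\hat G_k(n)\le648k\Lambda^3N_\ell/\delta$ for all but at most $3\Lambda$ indices. Hence $G_{45\delta}(y'_k,n)\le k\theta$ for all but at most $3\Lambda$ indices.

\textbf{Step 2: The average advantage is small.} By \eqref{eq:count},
\[
\sum_{k\le K}\vol\{G_{45\delta}(\cdot,n)>k\theta\}\le8\Lambda .
\]
The last term is the smallest, so it is at most $8\Lambda/K<h^{d_y}$. Every $y\in\YY$ is thus within distance $h\le\delta$ of a point where $G_{45\delta}(\cdot,n)\le K\theta$. The Lipschitz condition then gives $G_{46\delta}(y,n)\le K\theta$ for all $y$. Since also $G_{46\delta}\le G_{45\delta}$, the second part of \eqref{eq:layers} yields
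\[
\int_\YY G_{46\delta}(y,n)\,dy\le(1+8\Lambda)\theta\le10^5\Lambda^4N_\ell/\delta .
\]

\textbf{Step 3: The regret is small.} Integrating over the decisions within distance $\delta$ of a maximizer of $f(x_t,\cdot)$ shows that
\[
\delta^{d_y}\big(f^*(x_t)-V_t-47\delta\big)_+\le\int_\YY\big(f(x_t,y)-V_t-46\delta\big)_+\,dy .
\]
Sum over $t\le n$ and use Step 2 and \eqref{eq:scale}. This gives
\[
\sum_{t\le n}\big(f^*(x_t)-V_t\big)\le47n\delta+10^5\Lambda^4N_\ell\delta^{-d_y-1}\le3751\,T\delta .
\]
The shortfall test is silent, so \eqref{eq:scale} also gives
\[
\sum_{t\le n}(V_t-Z_t)\le5nh+1090\Lambda^2Nh^{-d_y-1}\le6T\delta .
\]
By \eqref{eq:noise} and \eqref{eq:scale}, $\sum_{t\le n}(Z_t-f(x_t,Y_t))\le2T\delta$. Adding these three bounds, the loss up to period $n$ is at most $3759\,T\delta$. The period of the first alarm, if there is one, adds at most $1\le T\delta$.
\end{proof}

\section{Extensions and Discussions}\label{sec:extensions}

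\subsection{Extension to an Unknown Linear Subspace}

Sparsity entered the analysis only through the dictionary. A different dictionary handles rewards that depend on a few linear combinations of the variables.

\begin{theorem}[Regret for an Unknown Subspace]\label{thm:subspace}
Let Assumption~\ref{ass:noise} hold. Suppose $f(x,y)=g(Ax,y)$, where $A\in\mathbb R^{r\times d_x}$ has rows of $\ell_1$-norm at most one, $g$ takes values in $[0,1]$, and $|g(z,y)-g(z',y')|\le\|z-z'\|_\infty+\|y-y'\|_\infty$. Put $\Lambda=20+(7+d_x\log(5d_xT))\log T$. With dictionaries that do not depend on $r$, $A$ or $g$, Algorithm~\ref{alg:main} satisfies
\[
R_\pi(T)\le C\,(r+1)\,\Lambda^{4/(r+d_y+2)}\;T^{1-1/(r+d_y+2)}
\]
on every fixed covariate sequence, where $C$ is an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:ext}. For $r\ge1$, the bound is at most linear in $d_x$, up to logarithms. It requires neither monotonicity of $g$ nor a covariate distribution.

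\subsection{Covariates That React to Decisions}

The statistic $D_2$ learns only from bins that are observed at least twice. An environment that moves to a new bin after each exploratory decision denies it this information. Such an environment in fact defeats every policy. Call the covariates \emph{reactive} if $x_t$ may be a function of $Y_1,\dots,Y_{t-1}$.

\begin{theorem}[No Adaptation under Reactive Covariates]\label{thm:lower}
Consider instances with Bernoulli rewards, reactive covariates, and $f$ satisfying Assumption~\ref{ass:lip}. Let $2\le s\le d_x$ and $R_0\ge1$. If a policy has $R_\pi(T)\le R_0$ on all such instances with $d_x^*=0$, then on some such instance with $d_x^*=s$,
\[
R_\pi(T)\ge\frac T{32\,(8R_0)^{1/(s-1)}} .
\]
In particular, if $s>(d_y+2)^2$, no policy has regret $\tilde O(T^{1-1/(d_x^*+d_y+2)})$ for both $d_x^*=0$ and $d_x^*=s$.
\end{theorem}

The proof is in Appendix~\ref{app:ext}. The only condition that Theorem~\ref{thm:main} places on the covariates therefore cannot be dropped.

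\section{Conclusions}\label{sec:conclusion}

Sparsity and Lipschitz continuity are enough to obtain the regret of a decision maker who knows the relevant variables, up to logarithmic factors. The variables need not be identified. It suffices to notice when a small model is losing reward, and this can be done within the regret budget of that model.

Several limitations remain. Our result is statistical: the constants are large, we report no experiments, and the sparse dictionary has $d_x^{O(\log T)}$ partitions. Unlike BV-LASSO, the algorithm does not return a set of variables. It needs known bounds on the noise level, the range and the Lipschitz constant. We have not optimized the logarithmic factors, and we do not know whether the same guarantee holds when the relevant set changes with the decision.

\appendix

\section{Proof for Localized Forecasting}\label{app:forecast}

\begin{proof}[Proof of Proposition~\ref{prop:forecast}]
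Let $r_t=f(x_t,y)-u_t\in[-1,1]$. Given the past and given that an update occurs, the factor \eqref{eq:update} has mean at most
\[
\exp(br_t/4-b^2/16)\le1+br_t/4 .
\]
This uses Assumption~\ref{ass:noise}, $|b|\le1$, and $e^{z-z^2}\le1+z$ for $|z|\le1/2$. By \eqref{eq:root}, the weighted sum of the terms $br_t/4$ is zero. So the total weight is a supermartingale. It starts at a value of at most $P\cdot T\cdot2T\le e^\Lambda$. Except with probability $e^{-\Lambda}$, every final weight is therefore at most $e^{2\Lambda}$.

Fix $B\in\BB$. The values of $f(\cdot,y)$ on $B$ lie in a closed subinterval of $[0,1]$ of length $h$, and this interval contains a grid point $v$. Thus $|f(x,y)-v|\le h$ on $B$. For $x_t\in B$, the number $b_t=\phi_h(v-u_t)$ satisfies
\[
b_tr_t\ge b_t^2,\qquad|b_t|\ge(|r_t|-2h)_+ .
\]
Given an update, the reciprocal of the factor \eqref{eq:update} for $(B,v)$ has mean at most
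\[
\exp(-b_tr_t/4+b_t^2/8)\le\exp(-b_t^2/8)\le1-b_t^2/9 .
\]
An update occurs with probability $p_t$. Hence, if $\zeta_n$ is the weight of $(B,v)$ after period $n$, the process
\[
\zeta_n^{-1}\exp\Big(\frac19\sum_{t\le n:\,x_t\in B}p_tb_t^2\Big)
\]
is a supermartingale starting at $1$. Its final value is at most $e^\Lambda$, except with probability $e^{-\Lambda}$. Together with the bound on the weights, this gives $\sum_{t:\,x_t\in B}p_tb_t^2\le27\Lambda$. A union bound over the bins completes the proof.
\end{proof}

\section{Proof for Harmonic Exploration}\label{app:average}

\begin{proof}[Proof of Proposition~\ref{prop:average}]
Apply Proposition~\ref{prop:forecast} conditionally on the candidates and probes. All forecasters satisfy \eqref{eq:forecast}, except with probability $2K(N+1)e^{-\Lambda}\le4T^2e^{-\Lambda}$. Since $G_{6h}(y,n)$ is nondecreasing in $n$, it suffices to treat the last period of the run.

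Fix $B\in\BB$ and a point $x_B\in B$. Define
\[
g(y)=f(x_B,y),\qquad\Phi(z)=\sum_{t:\,x_t\in B}(z-V_t-4h)_+,\qquad M_k=\max_{j\le k}g(y_j),\qquad\beta=27\Lambda^2/h .
\]
For $x_t\in B$, put $e=(|f(x_t,y_k)-u_{t,k}|-2h)_+$ and $\gamma=h+V_t-u_{t,k}$. Then
\[
g(y_k)-V_t-4h\le f(x_t,y_k)-V_t-3h\le e-\gamma\le\frac{e^2}\gamma\le\frac{p_{t,k}e^2}{hw_k}.
\]
By \eqref{eq:forecast}, $\Phi(g(y_k))\le k\beta$ for each $k$. Hence $\Phi(M_k)\le k\beta$ for each $k$.

We claim that, except with probability $(K+1)e^{-\Lambda}$,
\begin{equation}\label{eq:records}
\vol\{g>M_k\}\le\Lambda/k\ \text{ for all }k\le K,\qquad M_K\ge\max g-h .
\end{equation}
For the first part we may assume $\Lambda/k<1$. Choose a quantile $z$ with $\vol\{g>z\}\le\Lambda/k\le\vol\{g\ge z\}$. Then $\PR(M_k<z)\le(1-\Lambda/k)^k\le e^{-\Lambda}$. For the second part, the probability that no candidate is within distance $h$ of a given maximizer of $g$ is at most $(1-h^{d_y})^K\le e^{-\Lambda}$.

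Let $F(y)=\Phi(g(y)-h)$. Since $\Phi$ is nondecreasing, \eqref{eq:records} implies $F\le K\beta$ and $\vol\{F>k\beta\}\le\Lambda/k$. By \eqref{eq:layers},
\[
\int F\le\beta(1+\Lambda^2/6)\le\beta\Lambda^2 .
\]
By \eqref{eq:valid}, the periods with $x_t\in B$ contribute at most $F(y)$ to $G_{6h}(y,n)$. Summing over at most $N$ bins proves \eqref{eq:average}. The additional failure probability is at most $N(K+1)e^{-\Lambda}\le2T^2e^{-\Lambda}$.
\end{proof}

\section{Proofs for the Fit Test}\label{app:fit}

We prove Proposition~\ref{prop:fit} conditionally on the $\sigma$-field $\mathcal G$ of (I2). The audit periods and the numbers $q_t$, $u_t$, $c_t$ and $r_t=f(x_t,y'_k)-u_t$ are then fixed. Moreover $W_t=I_t(r_t+\xi_t)$, where $I_t=\Ind{U_t\le q_t}$ and $\xi_t=\varepsilon_t(y'_k,\omega_t)$ are all independent. Write
\[
\tilde W_t=W_t-q_tr_t,\qquad\bar r_B=\frac1{m_B}\sum_{t\in B}q_tr_t,\qquad Q=\sum_{B\text{ light}}m_B\bar r_B^2,\qquad\|a\|^2=\sum_tq_ta_t^2 .
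\]
We use $q_t\le\rho$, $|r_t|\le1$ and $\Lambda\ge20$ throughout. By \eqref{eq:key}, we also have $\rho N_\ell\ge1/\rho\ge1$.

\subsection{Two Concentration Bounds}

\begin{lemma}[Linear Statistics]\label{lem:linear}
For fixed $a_t\in[-1,1]$, each of the bounds
\[
\text{(a) }\Big|\sum_ta_t\tilde W_t\Big|\le\|a\|^2/8+16\Lambda,\qquad
\text{(b) }\Big|\sum_ta_t\tilde W_t\Big|\le3\|a\|\sqrt\Lambda+2\Lambda
\]
holds with probability at least $1-2e^{-\Lambda}$.
\end{lemma}

\begin{proof}
Let $|\lambda|\le1/2$ and $z=\lambda r_t+\lambda^2/2$, so that $|z|\le5|\lambda|/4\le1$. Since $e^z\le1+z+3z^2/4$ on $[-1,1]$,
\[
\EX e^{\lambda W_t}\le1+q_t(e^z-1)\le\exp(\lambda q_tr_t+2\lambda^2q_t).
\]
For any fixed $\lambda\in(0,1/2]$, Markov's inequality gives $|\sum_ta_t\tilde W_t|\le2\lambda\|a\|^2+\Lambda/\lambda$, except with probability $2e^{-\Lambda}$. Take $\lambda=1/16$ for (a), and $\lambda=\min\{1/2,\sqrt{\Lambda/2}/\|a\|\}$ for (b).
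\end{proof}

\begin{lemma}[Light Bins]\label{lem:light}
If there are $N'$ light bins, then $|D_2-Q|\le Q/2+28\kappa$ with probability at least $1-(3N'+4)e^{-\Lambda}$.
\end{lemma}

\begin{proof}
Only light bins appear in this proof. Let $\nu_B=m_B+\Lambda\rho$, and define
\[
a_t=\frac{m_B\bar r_B-q_tr_t}{\nu_B}\ \text{ for }t\in B,\qquad X_B=\frac1{\nu_B}\sum_{t,t'\in B:\,t\ne t'}\tilde W_t\tilde W_{t'} .
\]
Expanding the products gives $D_2=\EX D_2+2\sum_ta_t\tilde W_t+\sum_BX_B$. We bound the three terms in turn.

\textbf{The mean.} We have $\EX D_2=\sum_B(m_B^2\bar r_B^2-\sum_{t\in B}q_t^2r_t^2)/\nu_B$. Thus
\[
0\le Q-\EX D_2=\sum_B\frac{\Lambda\rho\,m_B\bar r_B^2+\sum_{t\in B}q_t^2r_t^2}{\nu_B}\le(\Lambda+1)\rho N_\ell .
\]

\textbf{The linear term.} We have $|a_t|\le1$ and $a_t^2\le2\bar r_B^2+2q_t^2/m_B^2$. Since $\sum_{t\in B}q_t^3\le\rho m_B^2$, it follows that $\|a\|^2\le2Q+2\rho N_\ell$. By Lemma~\ref{lem:linear}(a), except with probability $2e^{-\Lambda}$,
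\[
2\Big|\sum_ta_t\tilde W_t\Big|\le Q/2+\rho N_\ell/2+32\Lambda .
\]

\textbf{The quadratic term.} The variables $X_B$ are independent and centered. Since $\EX\tilde W_t^2\le2q_t$, we have $\EX X_B^2\le2(2m_B)^2/\nu_B^2\le8$. We next bound their size.

By Lemma~\ref{lem:linear}(b), $(\sum_{t\in B}\tilde W_t)^2\le18m_B\Lambda+8\Lambda^2$, except with probability $2e^{-\Lambda}$. Averaging the bound of Assumption~\ref{ass:noise} over a centered Gaussian $\lambda$ of variance $1/2$ gives $\EX e^{\xi_t^2/4}\le\sqrt2$. Hence
\[
\EX e^{W_t^2/8}\le1+q_t(e^{1/4}\sqrt2-1)\le e^{q_t}.
\]
So $\sum_{t\in B}W_t^2\le8(m_B+\Lambda)$, except with probability $e^{-\Lambda}$, and in that case $\sum_{t\in B}\tilde W_t^2\le18m_B+16\Lambda$. Now $\nu_BX_B$ is the difference of the nonnegative quantities $(\sum_{t\in B}\tilde W_t)^2$ and $\sum_{t\in B}\tilde W_t^2$. Except with probability $3e^{-\Lambda}$, therefore,
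\[
|X_B|\le\frac{18m_B\Lambda+8\Lambda^2}{m_B+\Lambda\rho}\le\frac{26\Lambda}\rho=:b .
\]

Let $X'_B=X_B\Ind{|X_B|\le b}$. By the Cauchy--Schwarz inequality, $|\EX X'_B|\le(24e^{-\Lambda})^{1/2}\le1/T\le\rho$. From $e^z\le1+z+z^2$ on $[-1,1]$, we get $\EX\exp(\pm X'_B/b)\le\exp(\rho/b+8/b^2)$. Except with probability $2e^{-\Lambda}$, this yields
\[
\Big|\sum_BX'_B\Big|\le\rho N_\ell+8N_\ell/b+b\Lambda\le2\rho N_\ell+26\kappa ,
\]
where the last step uses $1/\rho\le\rho N_\ell$. Also $X'_B=X_B$ for all $B$, except with probability $3N'e^{-\Lambda}$.

Adding the three bounds gives $|D_2-Q|\le Q/2+26\kappa+(33\Lambda+4)\rho N_\ell$. Finally, $33\Lambda+4\le2\Lambda^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fit}}

Apply Lemma~\ref{lem:linear}(b) to each heavy bin, Lemma~\ref{lem:light} to the light bins, and Lemma~\ref{lem:linear}(a) to $(c_t)$. Except with probability $(3N_\ell+6)e^{-\Lambda}\le9N_\ell e^{-\Lambda}$, we obtain
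\begin{gather}
|W_B/m_B-\bar r_B|\le3\delta/5+2\delta^2/25\le\delta\quad\text{for every heavy }B,\label{eq:g1}\\
Q/2-28\kappa\le D_2\le3Q/2+28\kappa,\label{eq:g2}\\
\Big|\sum_tc_tW_t-\sum_tq_tc_tr_t\Big|\le\|c\|^2/8+\kappa .\label{eq:g3}
\end{gather}
The rest of the argument is deterministic.

\textbf{Part 1.} Suppose $\EE(2h)\le3\kappa$. By \eqref{eq:g1} and Jensen's inequality,
\[
D_1\le\sum_Bm_B(|\bar r_B|-2\delta)_+^2\le\EE(2\delta)\le\EE(2h)\le3\kappa .
\]
Next, $r_t^2\le2(|r_t|-2h)_+^2+8h^2$, and light bins have $m_B<25\Lambda/\delta^2$. Therefore
\[
Q\le2\EE(2h)+200\Lambda\rho^2N_\ell\le16\kappa ,
\]
and \eqref{eq:g2} gives $D_2\le52\kappa$. Lastly, $c_tr_t\le2h|c_t|+c_t^2/4+(|r_t|-2h)_+^2$. With \eqref{eq:g3}, this gives $D_3\le\EE(2h)+\kappa\le4\kappa$.

\textbf{Part 2.} Suppose $\BB$ satisfies \eqref{eq:valid} at level $\ell$ and $\max_iD_i\le52\kappa$. Put $\beta_B=(|\bar r_B|-4\delta)_+$. By \eqref{eq:g1} and \eqref{eq:g2},
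\[
\sum_Bm_B\beta_B^2\le D_1+Q\le52\kappa+160\kappa=212\kappa .
\]
For $t\in B$, the value $f(x_t,y'_k)=u_t+r_t$ is within $\delta$ of its weighted bin average $\bar u_B+\bar r_B$. Hence
\begin{equation}\label{eq:within}
|r_t-(\bar u_B-u_t)|\le5\delta+\beta_B .
\end{equation}
If $c_t\ne0$, then $\bar u_B-u_t$ has the sign of $c_t$ and absolute value $|c_t|+7\delta$. So for all $t\in B$,
\[
c_tr_t\ge|c_t|\big(|c_t|+2\delta-\beta_B\big)\ge2h|c_t|+\tfrac34c_t^2-\beta_B^2 .
\]
With \eqref{eq:g3}, this gives $52\kappa\ge D_3\ge\|c\|^2/8-213\kappa$, that is, $\|c\|^2\le2120\kappa$. By \eqref{eq:within}, $(|r_t|-12\delta)_+\le|c_t|+\beta_B$. We conclude that
\[
\EE(12\delta)\le2\|c\|^2+2\sum_Bm_B\beta_B^2\le4664\kappa ,
\]
which completes the proof. \qed

\section{Proofs for Section~\ref{sec:extensions}}\label{app:ext}

\subsection{Proof of Theorem~\ref{thm:subspace}}

The hypotheses imply Assumption~\ref{ass:lip}. Consider all $s\times d_x$ matrices $\hat A$ whose entries are integer multiples of $1/(2d_xT)$ and whose rows have $\ell_1$-norm at most one. As $x$ ranges over $\XX$, each coordinate of $\hat Ax$ stays in an interval of length one. Cut each such interval into $\lceil2/h_s\rceil\le3/h_s$ equal pieces. The preimages of the resulting boxes form a partition of $\XX$ with at most $N_s$ bins. Let $\PP_s$ consist of these partitions, with the trivial partition for $s=0$. Then $P\le T(5d_xT)^{d_x\log T}$, so \eqref{eq:Lambda} holds.

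Suppose $r\le S$, and obtain $\hat A$ by rounding the entries of $A$ toward zero. Each row of $A-\hat A$ has $\ell_1$-norm at most $1/(2T)\le h_r/2$. If $x$ and $x'$ share a bin of the partition for $\hat A$, then
\[
\|A(x-x')\|_\infty\le\|\hat A(x-x')\|_\infty+h_r/2\le h_r .
\]
Thus level $r$ is valid, and \eqref{eq:general} with $\ell=r$ gives the result. For $r>S$, inequality \eqref{eq:general} holds trivially. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{The instances.} Let $m=\lceil(8R_0)^{1/(s-1)}\rceil\ge2$, $\Delta=1/(4m)$ and $M=m^s$. Let $z_1,\dots,z_M$ list the points of $\{1/m,\dots,1\}^s\times\{0\}^{d_x-s}$. Denote coordinates by superscripts. For $\sigma\in\{-1,1\}^M$, define
\begin{gather*}
f_0(x,y)=\tfrac12+(\Delta-y^{(1)})_+,\qquad
\psi_i(x,y)=\Big(2\Delta-\max_{j\le s}|x^{(j)}-z_i^{(j)}|-(1-y^{(1)})\Big)_+,\\
f_\sigma=f_0+\sum_{i\le M}\sigma_i\psi_i .
\end{gather*}
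The $M+1$ bumps are $1$-Lipschitz for the norm in Assumption~\ref{ass:lip}, and they are positive on disjoint relatively open sets. A segment joining two of these sets contains a point where both bumps vanish. So $f_\sigma$ is $1$-Lipschitz. Its values lie in $[1/4,3/4]$, and it depends on $x$ only through $s$ coordinates.

Call period $t$ \emph{exploratory} if $Y_t^{(1)}>1/2$, and let $E_t$ count the exploratory periods before $t$. In all instances, the environment shows $x_t=z_{\min\{E_t+1,M\}}$.

\textbf{Behavior under $f_0$.} Each exploratory period costs $\Delta$. Hence $\EX_0E_t\le R_0/\Delta=4mR_0\le M/2$. By Markov's inequality, $\PR_0(E_t<M)\ge1/2$ for every $t\le T$.

\textbf{Behavior under random signs.} Draw $\sigma$ uniformly and condition on the random numbers of the policy. Consider a history before period $t$ with $E_t=i-1<M$. Its probability under $f_\sigma$ is a product of one factor for each period. A period that is not exploratory has the same factor as under $f_0$. The $j$-th exploratory period occurs at $z_j$, and its factor has the form $\frac12\pm\sigma_j\psi_j(z_j,y)$. Averaging over $\sigma_j$ gives $\frac12$, which is the factor under $f_0$. Each of $\sigma_1,\dots,\sigma_{i-1}$ appears in just one factor, and $\sigma_i$ appears in none. So the history has the same probability as under $f_0$, and given the history, $\sigma_i$ is uniform.

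In period $t$ the covariate is $z_i$. The conditional mean reward of the policy is $f_0(z_i,Y_t)\le\frac12+\Delta$. The optimal reward is $\frac12+2\Delta$ if $\sigma_i=1$ and $\frac12+\Delta$ otherwise. The conditional regret is thus at least $\Delta/2$. Since $\PR(E_t<M)\ge1/2$, the regret averaged over $\sigma$ is at least $T\Delta/4=T/(16m)$. The first claim follows from $m\le2(8R_0)^{1/(s-1)}$.

For the second claim, take $R_0=\tilde O(T^{(d_y+1)/(d_y+2)})$. The lower bound then exceeds $T^{1-1/(s+d_y+2)}$ by a positive power of $T$ whenever
\[
\frac{d_y+1}{(d_y+2)(s-1)}<\frac1{s+d_y+2}.
\]
This inequality is equivalent to $s>(d_y+2)^2$. \qed

\end{document}
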